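# Lower Bounds for the Exact Partial Fourier Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a narrow band of Fourier coefficients be computed exactly in time linear in the number of samples? The partial Fourier transform (PFT) of Park, Jang and Kang approximates $M$ consecutive coefficients of $N$ samples with $O(N+M\log M)$ operations, with a constant that depends on the tolerance. It splits the input into interleaved sequences and works for arbitrary time offsets between them.

We prove that, for generic offsets, no exact linear circuit matches this bound, provided that the dual exponent of matrix multiplication is at most $1/2$, as has recently been announced. Even $O(N+M2^{C\sqrt{\log N}})$ gates do not suffice, for any constant $C$. The circuits may have any depth and any complex constants. For the uniform grid, which is not generic, we prove an unconditional tradeoff between size and roundoff noise averaged over Galois conjugates. When this noise is of the same order as for the FFT and $M\ge N^{\Omega(1)}$, the classical pruned FFT is optimal.

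## 1 Introduction

Is approximation the price of computing a few Fourier coefficients quickly? Pruning the FFT gives $M$ of the $N$ coefficients exactly with $O(N\log M)$ operations. Park et al. (2020) reduced this to $O(N+M\log M)$ for a fixed tolerance by replacing slowly oscillating twiddle factors with polynomials. Their cost per sample is the number of polynomial terms, which grows as the tolerance shrinks. It is natural to ask whether a better algorithm could remove this dependence.

We study the following problem: *given $N=pq$ samples, where $a_{qk+l}$ is taken at time $(k+\tau_l)/p$ and the offsets $\tau_l\in[0,1)$ are known in advance, compute the $M=p$ coefficients*

$$
\hat a_m=\sum_{k\in[p]}\sum_{l\in[q]}a_{qk+l}\,\zeta^{mk}z_l^m,\qquad m\in[p], \tag{1}
$$

*where $\zeta=e^{-2\pi i/p}$ and $z_l=e^{-2\pi i\tau_l/p}$.* Here $[n]=\{0,\dots,n-1\}$, and $\log$ has base two.

The uniform grid $\tau_l=l/q$ gives the first $M$ coefficients of the DFT. We call the offsets **generic** if the $z_l$ are algebraically independent over $\mathbb Q$. Almost all offsets are generic, including almost all arbitrarily small perturbations of the uniform grid.

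Our main result (Theorem 6) is that, for generic offsets, the exact cost per sample is unbounded even when $M\le N/2^{C\sqrt{\log N}}$. It also shows that the constant in an approximate $O(N+M\log M)$ circuit must depend on the tolerance. The theorem assumes $\alpha\le 1/2$, where $\alpha$ is the dual exponent of matrix multiplication over $\mathbb C$. That inequality has been announced. We have not checked its proof, so we keep it as an explicit hypothesis.

The main result does not cover the uniform grid. There we prove a bound that needs no hypothesis on $\alpha$, but depends on the roundoff noise of the circuit and its Galois conjugates (Theorem 8).

To our knowledge, these are the first superlinear size bounds for a band with $M\le N/\log N$ that place no restriction on depth. In this range a full transform of the output costs only $O(N)$, so the difficulty lies in compressing the input.

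## 2 Related Work

**Partial transforms.** Exact pruning goes back to Markel (1971). We use the version of Sorensen and Burrus (1993). Polynomial approximation of twiddle factors, on which PFT rests, was also used for nonuniform samples by Anderson and Dahleh (1996).

**Lower bounds.** Morgenstern (1973) treated bounded constants, and Ailon (2015) treated well-conditioned circuits. Morgenstern's argument gives $\Omega(M\log N)$ for a band.

Ye (2026, §14.3) describes recent bounds of $\Theta(N\sqrt{\log N})$ for full transforms with unrestricted constants, due to OpenAI and Alman, and determines the tradeoff with depth. Tomar (2026) treats shifts and multiplication. The idea of bounding circuits through the asymptotic spectrum of tensors comes from this line of work. A bound of order $M\sqrt{\log M}$ for a square submatrix, however, is below $N$ in our range.

**Rectangular matrix multiplication.** Let $\omega(x)$ be the exponent for multiplying $n\times n^x$ by $n^x\times n$ matrices, and let $\alpha=\sup\{x:\omega(x)=2\}$. We use the bound

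$$
\omega(x)\le\frac{(1+2x)^2}{4x}\le 2+2\left(x-\tfrac12\right)^2\qquad\left(\tfrac12\le x\le1\right) \tag{2}
$$

from Amanov et al. (2026, Theorem 1.2); see also Uznański (2026). It gives $\alpha\ge1/2$. The announced converse is reported in arXiv:2612.27091, §1.

**Tools.** We use the duality theorem of Strassen (1988) and a closure argument of Christandl et al. (2024). Our sampling lemma plays a role similar to the edge removal of Valiant (1977). Theorem 8 uses a noise gain in the style of Mullis and Roberts (1976). Its proof adapts Ailon's entropy method through the logarithmic map of Kalton and Peck (1979).

## 3 Proposed Method

### 3.1 Overview

The proof of the main result answers three questions.

1. **What else can an exact circuit compute?** It cannot rely on the twiddle factors oscillating slowly. After a change of constants, its graph adds $q$ sequences under arbitrary cyclic shifts (Section 3.2).
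2. **How can a small circuit of arbitrary depth be exploited?** For a suitable measure on tensors, it can be replaced by its outputs and a small random sample of its gates (Section 3.3).
3. **How does this lead to a contradiction?** Shifts can simulate any tensor with few outputs. A small circuit therefore improves the ratio of measure to size for such a tensor. Repeating the improvement pushes the ratio above one, which is impossible (Section 3.4).

All proofs are in Appendix A.

### 3.2 Specialization of twiddle factors

A **circuit** has $N$ input nodes and a sequence of gates. Each gate computes $\beta u+\beta'u'$ from earlier nodes $u,u'$, with $\beta,\beta'\in\mathbb C$. Some $M$ nodes are designated as outputs. The **graph** of a circuit is this description without the constants.

A circuit has **tolerance** $\epsilon$ if every entry of its matrix is within $\epsilon$ of the target. Equivalently, each output has error at most $\epsilon\|a\|_1$, which is the guarantee of PFT.

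For $p$ a power of two, there are two standard circuits for (1). The pruned FFT performs $q$ transforms of length $p$ and adds them with weights $z_l^m$, using at most $N\log M+N$ gates. PFT approximates $e^{-2\pi ix}$ on $[0,1]$ by $\sum_{j<r}w_jx^j$ and evaluates

$$
\hat a_m\approx\sum_{j<r}w_j(m/p)^j\sum_k\zeta^{mk}\sum_l a_{qk+l}\tau_l^j, \tag{3}
$$

using $O(r(N+M\log M))$ gates.

Write $F(z)$ for the matrix of (1), now defined for every $z\in\mathbb C^q$. For a graph $G$, let $V_G$ be the Zariski closure of the set of matrices computed on $G$.

**Definition 3.1.** A pair $(p,q)$ is **$t$-cheap** if there is a graph $G$ with at most $tpq$ gates such that $F(z)\in V_G$ for all $z\in\mathbb C^q$. □

**Lemma 1.** *Suppose that, for one choice of generic offsets, (1) has circuits with at most $tpq$ gates for every tolerance $\epsilon>0$. Then $(p,q)$ is $t$-cheap.*

### 3.3 Sampling the gates

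A **tensor** is a bilinear map $T:X\times Y\to Z$ of finite-dimensional complex spaces. We write $S\le T$ if $S$ is obtained from $T$ by linear substitutions in its arguments and a linear map on its values. The tensor $\langle a,b,c\rangle$ multiplies an $a\times b$ matrix by a $b\times c$ matrix.

A **spectral point** is a nonnegative function $\varphi$ on tensors that is monotone under $\le$, additive under $\oplus$, multiplicative under $\otimes$, and equal to $1$ on $\langle1,1,1\rangle$. Strassen (1988) proved that

$$
\lim_{n\to\infty}\operatorname{rank}(T^{\otimes n})^{1/n}=\max_\varphi\varphi(T). \tag{4}
$$

Fix a spectral point $\varphi$. Monotonicity and multiplicativity give $\kappa,\delta\in[0,1]$ with

$$
\varphi(\langle A,\lambda,1\rangle)=A^\kappa\lambda^\delta .
$$

If $S$ and $T$ take values in the same space, their **join** $S\vee T$ maps $((x,x'),(y,y'))$ to $S(x,y)+T(x',y')$. Thus $S,T\le S\vee T\le S\oplus T$. For a linear map $g:\mathbb C^A\to Z$, let $B(g,\lambda)$ be the tensor $(x,y)\mapsto g(xy)$, where $x\in\mathbb C^{A\times\lambda}$ and $y\in\mathbb C^\lambda$.

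**Definition 3.2.** A **configuration** $E$ of width $A$ on $Z$ is a list of linear maps $g_n:\mathbb C^A\to Z$. Let $k(E)$ be the length of the list, and put

$$
T_E=\bigvee_n B(g_n,1),\qquad v(E)=\frac{\varphi(T_E)}{A^\kappa},\qquad d(E)=\frac{\dim Z}{A}.\quad\square
$$

Since $B(g,1)\le\langle A,1,1\rangle$, every configuration satisfies

$$
v(E)\le k(E). \tag{5}
$$

A family $\mathbf F=(F_a)_{a\in[A]}$ of $M\times N$ matrices and a linear map $\pi:\mathbb C^A\otimes\mathbb C^M\to Z$ define a configuration $E(\mathbf F,\pi)$. It has one map for each column, given by $g_n(e_a)=\pi(e_a\otimes F_ae_n)$.

**Lemma 2.** *Let $h$ be a positive integer with $\delta h\le1$. Let $G$ have $s$ gates and $M$ outputs, and suppose that $F_a\in V_G$ for all $a$. Suppose that $\mu,\mu_0\ge0$ satisfy $v(E')\le\mu k(E')+\mu_0$ for all configurations $E'$ of width $A$ on $Z$ with $k(E')\le M+s$. Then*

$$
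v(E(\mathbf F,\pi))\le2\mu(M+s/h)+2\mu_0 .
$$

The number of inputs does not appear in this bound, and each gate is charged only $1/h$.

### 3.4 Amplification

The next lemma embeds $q$ copies of an arbitrary configuration in the partial Fourier transform. The width becomes very large, but this does not affect the size of the transform.

**Lemma 3.** *Let $E$ be a configuration and let $p\ge\max\{k(E),2q\,d(E),1\}$. There are a family $\mathbf F$ of matrices of the form $F(z)$ and a map $\pi$ such that $E^*=E(\mathbf F,\pi)$ satisfies*

$$
v(E^*)\ge q\,v(E)/2,\qquad d(E^*)\le q\,d(E).
$$

For $Q>0$, define the **cost** $c_Q(E)=k(E)+Q\,d(E)$. Lemmas 2 and 3 together give an improvement step.

**Lemma 4.** *Let $t\ge1$, $q\ge64$ and $Q\ge2q$, and let $h\ge64t$ be an integer with $\delta h\le1$. Let $v(E)>0$, and let $p$ be the least power of two with $p\ge c_Q(E)$. If $(p,q)$ is $t$-cheap, then some configuration $E'$ satisfies*

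$$
c_{Q/16}(E')\le3tq\,c_Q(E),\qquad \frac{v(E')}{c_{Q/16}(E')}\ge\frac32\cdot\frac{v(E)}{c_Q(E)} .
$$

Matrix multiplication supplies the starting point. This is the only use of the hypothesis on $\alpha$.

**Lemma 5.** *Assume $\alpha\le1/2$. For every positive integer $h$, there are a spectral point with $\delta h\le1$, numbers $R>R_0\ge1$, and configurations $E_n$ such that*

$$
v(E_n)\ge R^n,\qquad k(E_n)\le R^{n+o(n)},\qquad d(E_n)=R_0^n .
$$

### 3.5 Theoretical analysis

#### 3.5.1 Generic offsets

**Theorem 6.** *Assume $\alpha\le1/2$, and fix $t\ge1$ and $\gamma>0$. For every sufficiently large $q$, there is a power of two $p\le q^{\gamma\log q}$ with the following property. For every choice of generic offsets, there is an $\epsilon>0$ such that every circuit computing (1) with tolerance $\epsilon$ has more than $tN$ gates. In particular, every exact circuit has more than $tN$ gates.*

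**Corollary 7.** *Assume $\alpha\le1/2$. For each problem below, there is no constant $C$ such that $C(N+M2^{C\sqrt{\log N}})$ gates suffice for all sizes and all tolerances:*

1. *the transform (1) with generic offsets;*
2. *the nonuniform transform $\sum_{n\in[N]}a_nu_n^m$, $m\in[M]$, with algebraically independent nodes $u_n$;*
3. *evaluation of a polynomial of degree less than $M$ at $N$ algebraically independent points.*

#### 3.5.2 Uniform grid

Let $N$ be a power of two, let $\xi=e^{-2\pi i/N}$, and let $F=(\xi^{mx})_{m\in[M],\,x\in[N]}$.

In a circuit, let $f_u\in\mathbb C^N$ be the row vector computed at node $u$. For a gate $j=\beta u+\beta'u'$, put $\sigma_j^2=\|\beta f_u\|^2+\|\beta'f_{u'}\|^2$. Let $g_j\in\mathbb C^M$ be the change in the outputs caused by adding $1$ to that gate. The **noise gain** is

$$
\nu=\frac1{NM}\sum_j\sigma_j^2\|g_j\|^2 .
$$

If the constants suffer independent centered relative errors of variance $\eta^2$, then $\eta^2\nu$ is the first-order mean squared Frobenius error relative to $\|F\|_F^2$.

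For each odd $b\in[N]$, choose any automorphism of $\mathbb C$ that sends $\xi$ to $\xi^b$, and apply it to the constants. Let $\bar\nu$ be the average noise gain of these conjugate circuits.

**Theorem 8.** *Let $2\le M\le N$. Every circuit with $s$ gates that computes $F$ exactly satisfies*

$$
s\,\bar\nu\ge N(\ln M)^2/1056 .
$$

For comparison, let $M$ be a power of two. In the pruned FFT, each input reaches each output by a unique path of length $\log N$, and the constants are roots of unity. Hence $\bar\nu=\log N$.

In (3), take $w_j\in\mathbb Q(i)$. Each of the $r$ branches has unique paths, whose weights have modulus at most $|w_j|$ in every conjugate. Hence $\bar\nu=O(\log N)$ for a fixed tolerance.

Thus, among circuits with $\bar\nu=O(\log N)$ and for $M\ge N^{\Omega(1)}$, the exact cost is $\Theta(N\log N)$, while the cost at a fixed tolerance is $O(N+M\log M)$.

## 4 Conclusions

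If $\alpha\le1/2$, the running time of PFT cannot be attained exactly, or uniformly in the tolerance, for generic offsets. On the uniform grid, the pruned FFT is optimal for $M\ge N^{\Omega(1)}$ among exact circuits with $\bar\nu=O(\log N)$.

Two questions remain. We have no unrestricted bound for the uniform grid, because Lemma 3 needs the twiddle factors to vary independently. Also, Theorem 6 gives no explicit rate at which the cost per sample grows with $N$ or $1/\epsilon$.

## A Proofs

### A.1 Proof of Lemma 1

There are finitely many graphs with at most $tpq$ gates. One of them, $G$, therefore serves for arbitrarily small tolerances, so $F(z)\in V_G$ at the given generic $z$.

The matrix of a circuit on $G$ is a polynomial function of its constants, with integer coefficients. Hence $V_G$ is defined by polynomials $P$ with rational coefficients. For each such $P$, the expression $P(F(z))$ is a polynomial in $z$ over $\mathbb Q(\zeta)$. It vanishes at an algebraically independent point, so it vanishes identically. ∎

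### A.2 Proof of Lemma 2

**Convexity.** Let $U$ be any tensor with values in $Z$, and put $T(\lambda)=U\vee B(g,\lambda)$. Expand the $n$th tensor power and group the terms by the number $j$ of factors equal to $B(g,\lambda)$. This gives

$$
T(\lambda)^{\otimes n}\cong\bigvee_{j=0}^nT_j\otimes\langle1,\lambda^j,1\rangle ,
$$

where $T_j$ does not depend on $\lambda$. Therefore

$$
\max_j\varphi(T_j)\lambda^{\delta j}\le\varphi(T(\lambda))^n\le(n+1)\max_j\varphi(T_j)\lambda^{\delta j}.
$$

The maximum is log-convex in $\log\lambda$. Taking $n$th roots and letting $n\to\infty$, we obtain

$$
\varphi(T(2))\le\varphi(T(1))^{1-1/h}\varphi(T(2^h))^{1/h}\le\left(1-\tfrac1h\right)\varphi(T(1))+\tfrac1h\varphi(T(2^h)). \tag{6}
$$

**One gate.** Suppose first that each $F_a$ is computed exactly on $G$, with constants that may depend on $a$. For $0\le i\le s$, regard the first $i$ gates as additional independent inputs. This gives matrices $F_a^{(i)}$ with $N+i$ columns. Let $S_i$ be the tensor of $E(\mathbf F^{(i)},\pi)$. For $i\ge1$, let $g^{(i)}$ be the map belonging to gate $i$ in that configuration.

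Let gate $i$ compute $\beta_au+\beta'_au'$. To pass from $F_a^{(i)}$ to $F_a^{(i-1)}$, add $\beta_a$ and $\beta'_a$ times the last column to columns $u$ and $u'$, and then delete the last column.

It follows that $S_{i-1}$ is obtained from $S_i$ as follows. Replace $B(g^{(i)},1)$ by $B(g^{(i)},2)$. For the $a$th row of its matrix argument substitute $(\beta_ax_{u,a},\,\beta'_ax_{u',a})$, and for its vector argument substitute $(y_u,y_{u'})$. By (6) and monotonicity, every tensor $U$ with values in $Z$ satisfies

$$
\varphi(S_{i-1}\vee U)\le\left(1-\tfrac1h\right)\varphi(S_i\vee U)+\tfrac1h\,\varphi\big(S_i\vee B(g^{(i)},2^h)\vee U\big).
$$

**All gates.** Let $J$ contain each gate independently with probability $1/h$. Applying the last inequality for $i=1,\dots,s$ gives

$$
\varphi(S_0)\le\mathbb E\,\varphi\Big(S_s\vee\bigvee_{i\in J}B(g^{(i)},2^h)\Big).
$$

Only output nodes have nonzero maps in $S_s$. Let $E_J$ consist of their maps together with the $g^{(i)}$ for $i\in J$. Then $k(E_J)\le M+|J|$, and the tensor inside the expectation is at most $T_{E_J}\otimes\langle1,2^h,1\rangle$. Hence

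$$
v(E(\mathbf F,\pi))\le2^{\delta h}\,\mathbb E\,v(E_J)\le2\mu(M+s/h)+2\mu_0 .
$$

**Closure.** Suppose that $\varphi\le\rho$ on a set $\mathcal A$ of tensors of one format, and that $T$ lies in the Zariski closure of $\mathcal A$. A linear form vanishing on $S^{\otimes n}$ for all $S\in\mathcal A$ also vanishes on $T^{\otimes n}$. These powers span a space of dimension $n^{O(1)}$, so $T^{\otimes n}$ is a linear combination of $n^{O(1)}$ of them. Thus $\varphi(T)^n\le n^{O(1)}\rho^n$, and so $\varphi(T)\le\rho$.

The tensor of $E(\mathbf F,\pi)$ depends linearly on $\mathbf F$, and the families computed exactly on $G$ are Zariski dense in $V_G^A$. The bound therefore holds on all of $V_G^A$. ∎

### A.3 Proof of Lemma 3

Pad $E$ with zero maps, so that it consists of $g_k:\mathbb C^{A_0}\to Z_0$ for $k\in\mathbb Z_p$. Put $W=\mathbb C^p\otimes\mathbb C^{A_0}$ and $D=\dim W=pA_0$. Define $\Gamma:W\to Z_0$ by $\Gamma(e_k\otimes x)=g_k(x)$. Let $W'=\ker\Gamma$ and $D'=\dim W'$, and fix a projection $\Pi:W\to W'$. Since $\dim Z_0=d(E)A_0\le D/(2q)$, we have $D'\ge(1-\frac1{2q})D$.

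**The family.** Index the matrices by pairs $a=(b,i)$, where $b\in\mathbb Z_p^q$ has $b_0=0$ and $i\in[A_0]^q$. There are $A=A_0D^{q-1}$ such pairs. Let $F_a=F(z)$ with $z_l=\zeta^{b_l}$. Column $qk+l$ of $F_a$ is $\chi_{k+b_l}$, where the vectors $\chi_u=(\zeta^{mu})_m$, $u\in\mathbb Z_p$, form a basis of $\mathbb C^p$.

Define $\iota:\mathbb C^A\otimes\mathbb C^p\to W^{\otimes q}$ by

$$
\iota(e_{(b,i)}\otimes\chi_u)=\bigotimes_{j\in[q]}(e_{u-b_j}\otimes e_{i_j}).
$$

This maps a basis bijectively onto a basis. For column $qk+l$, the $l$th factor of $\iota(e_a\otimes\chi_{k+b_l})$ is $e_k\otimes e_{i_l}$. By counting dimensions, $e_a\mapsto\iota(e_a\otimes\chi_{k+b_l})$ is an isomorphism from $\mathbb C^A$ onto

$$
W^{\otimes l}\otimes(e_k\otimes\mathbb C^{A_0})\otimes W^{\otimes(q-1-l)}. \tag{7}
$$

**The output map.** Let $\pi_l$ apply $\Gamma$ to the $l$th factor of $W^{\otimes q}$ and $\Pi$ to all other factors. Put $\pi=(\pi_0,\dots,\pi_{q-1})\circ\iota$, with values in the direct sum of the $q$ target spaces. This sum has dimension $q\dim Z_0\cdot(D')^{q-1}$, so $d(E^*)\le q\,d(E)$.

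For column $qk+l$, restrict the first argument to the subspace of (7) in which all factors except the $l$th lie in $W'$. On this subspace, $\pi_j=0$ for $j\ne l$, and $\pi_l$ acts as $g_k\otimes\mathrm{id}$. Hence

$$
T_{E^*}\ge\bigoplus_{l\in[q]}T_E\otimes\langle(D')^{q-1},1,1\rangle .
$$

Applying $\varphi$ and dividing by $A^\kappa$ gives

$$
v(E^*)\ge q\,v(E)\left(1-\tfrac1{2q}\right)^{\kappa(q-1)}\ge q\,v(E)/2. \qquad∎
$$

### A.4 Proof of Lemma 4

Write $v=v(E)$ and $c=c_Q(E)\ge1$, so that $c\le p<2c$. Since $Q\ge2q$, Lemma 3 applies and gives $E^*$, say of width $A$ on $Z$. Let $G$, with $s\le tpq$ gates, be the graph from Definition 3.1.

Every configuration $E'$ of width $A$ on $Z$ has $\frac Q{16}d(E')\le qc/16$. If also $k(E')\le p+s$, then

$$
c_{Q/16}(E')\le2c+2tqc+qc/16\le3tqc .
$$

Put $\mu=3v/(2c)$, and suppose that no such $E'$ attains the ratio $\mu$. Then all of them satisfy $v(E')\le\mu k(E')+\mu qc/16$. By Lemmas 3 and 2,

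$$
\frac{qv}2\le v(E^*)\le2\mu\Big(p+\frac{tpq}h+\frac{qc}{16}\Big)\le2\mu qc\Big(\frac1{32}+\frac1{32}+\frac1{16}\Big)=\frac{3qv}8 .
$$

This contradicts $v>0$. ∎

### A.5 Proof of Lemma 5

Put $b=4h$ and $H=\langle2^{2b},2^{b+1},2^{2b}\rangle$. The output space of $H$ has dimension $R_0=2^{4b}$. The limit in (4) for $H$ is $R=2^{2b\,\omega(1/2+1/(2b))}$. Since $\alpha\le1/2$, we have $R>R_0$.

Choose a spectral point with $\varphi(H)=R$. Applying (4) and (2) to $H\otimes\langle1,2,1\rangle$ gives

$$
4b+\delta<\log R+\delta\le2b\,\omega\left(\tfrac12+\tfrac1b\right)\le4b+\tfrac4b .
$$

Hence $\delta\le1/h$.

Finally, write $H^{\otimes n}(x,y)=\sum_i\ell_i(x)\ell_i'(y)o_i$ with $R^{n+o(n)}$ terms, where $\ell_i,\ell_i'$ are linear forms and the $o_i$ lie in the output space. The vectors $o_i$ form a configuration $E_n$ of width one, with $d(E_n)=R_0^n$ and $T_{E_n}\ge H^{\otimes n}$. Thus $v(E_n)\ge R^n$. ∎

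### A.6 Proof of Theorem 6

Apply Lemma 5 with $h=\lceil64t\rceil$. This fixes $\varphi$, $R$ and $R_0$. All asymptotic notation below refers to $q\to\infty$.

Let $n$ be least with $Q_0=(R/R_0)^n\ge q^2$, so that $n=\Theta(\log q)$. The configuration $E_n$ has $v(E_n)\ge R^n$ and cost

$$
c_0=c_{Q_0}(E_n)=k(E_n)+R^n\le R^{n+o(n)} .
$$

Let $I$ be the least positive integer with $(3/2)^I\,v(E_n)/c_0>1$. Then $I=o(\log q)$. For all sufficiently large $q$, it follows that

$$
Q_0/16^I\ge2q\qquad\text{and}\qquad 2c_0(3tq)^I\le q^{\gamma\log q}. \tag{8}
$$

Suppose that $(p,q)$ is $t$-cheap for every power of two $p\le q^{\gamma\log q}$. By (8), Lemma 4 can then be applied $I$ times in succession, starting from $E_n$. The result is a configuration $E$ with

$$
v(E)>c_{Q_0/16^I}(E)\ge k(E),
$$

which contradicts (5).

Hence some power of two $p\le q^{\gamma\log q}$ gives a pair that is not $t$-cheap. By Lemma 1, this $p$ has the stated property. ∎

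### A.7 Proof of Corollary 7

We may assume $C\ge1$. Take $t=2C$ and $\gamma=1/(2C^2)$. For large $q$, the pair in Theorem 6 satisfies $\log N\le2\gamma\log^2q$. Hence $2^{C\sqrt{\log N}}\le q$, and the proposed bound is at most $tN$. This proves part 1.

For part 2, the proof of Lemma 1 allows the independent nodes to be specialized to $u_{qk+l}=\zeta^kz_l$. The proposed circuits would therefore make $(p,q)$ $t$-cheap, contrary to A.6.

Part 3 concerns the transposed matrix. Transposing a circuit with $s$ gates gives one with $O(s+N)$ gates, so part 3 follows from part 2. ∎

### A.8 Proof of Theorem 8

Expectations are over odd $b\in[N]$, and $F,f_u,g_j,\sigma_j$ now refer to the conjugate circuit indexed by $b$.

**Correlations.** Put $K=F^*F/M-I$, which has zero diagonal. For $x\ne y$, let $n\ge2$ be the order of $\xi^{x-y}$, and let $M'=M\bmod n$. By Parseval's identity,

$$
\sum_{\theta^n=1,\ \theta\ne1}\Big|\sum_{m\in[M]}\theta^m\Big|^2=M'(n-M')\le Mn .
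$$

Since $\xi^{b(x-y)}$ is uniform on the $n/2$ primitive $n$th roots of unity,

$$
\mathbb E|K_{xy}|^2\le2/M. \tag{9}
$$

**Weights.** Let $k=M^{1/4}$ and $L=\ln k$. For each node $u$, define

$$
P_u(x)=\mathbb E\,\frac{|f_u(x)|^2}{\|f_u\|^2},\qquad \ell_u(x)=\ln\max\{1,kP_u(x)\},
$$

with the convention $0/0=0$. The vector $\ell_u$ does not depend on $b$. Its entries lie in $[0,L]$, and at most $k$ of them are nonzero.

With entrywise products, $f_u\ell_u=Lf_u$ at an input. At an output $P_u=1/N$, so $f_u\ell_u=0$. For a gate $j=\beta u+\beta'u'$, put

$$
\Delta_j=f_j\ell_j-\beta f_u\ell_u-\beta'f_{u'}\ell_{u'} .
$$

Propagating these differences to the outputs gives

$$
0=LF+\sum_jg_j\Delta_j. \tag{10}
$$

**One gate.** Let $P=P_j+P_u+P_{u'}$ and $\ell=\ln\max\{1,kP\}$. Since $f_j=\beta f_u+\beta'f_{u'}$,

$$
\Delta_j=\beta f_u(\ell-\ell_u)+\beta'f_{u'}(\ell-\ell_{u'})-f_j(\ell-\ell_j).
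$$

For $w\in\{j,u,u'\}$, we have $(\ell-\ell_w)^2\le\ln^2(P/P_w)\le P/P_w$ wherever $P_w>0$. Thus $t_w=\|f_w(\ell-\ell_w)\|/\|f_w\|$ satisfies $\mathbb E\,t_w^2\le\sum_xP(x)\le3$. Using $\|f_j\|^2\le2\sigma_j^2$, we obtain the two bounds

$$
\|\Delta_j\|^2\le3\sigma_j^2(t_j^2+t_u^2+t_{u'}^2),\qquad\|\Delta_j\|^2\le9L^2\sigma_j^2 .
$$

The vector $\Delta_j$ is supported on a set of at most $3k$ coordinates that does not depend on $b$. Let $K_j$ be the principal submatrix of $K$ on this set. By (9), $\mathbb E\|K_j\|_F\le3k\sqrt{2/M}=3\sqrt2/k$. Therefore

$$
\frac{\|F\Delta_j^*\|^2}{M}\le(1+\|K_j\|_F)\|\Delta_j\|^2\le\sigma_j^2Y_j,
$$

where $Y_j=3(t_j^2+t_u^2+t_{u'}^2)+9L^2\|K_j\|_F$. Since $L^2\le k$, we have $\mathbb E\,Y_j\le27+27\sqrt2\le66$.

**All gates.** Multiply (10) by $F^*$, take traces and expectations, and apply the Cauchy–Schwarz inequality:

$$
LNM\le\mathbb E\sum_j\|F\Delta_j^*\|\,\|g_j\|\le\sqrt M\,\sqrt{66s}\,\sqrt{NM\bar\nu}.
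$$

Hence $s\bar\nu\ge NL^2/66=N(\ln M)^2/1056$. ∎
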